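# Stability of Newton's Method in Riemannian Manifolds under Kantorovich's Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Svaiter proved that Kantorovich's theorem holds in complete Riemannian manifolds with the classical constants, whatever the curvature. We determine how much stability with respect to the starting point their hypotheses provide. Normalize the data so that $a=L=1$, suppose that the Lipschitz condition holds on the unit ball around the starting point, and let $\ell\le 1/2$ be the Kantorovich number. Move the starting point by $\delta\le c\ell$, where $c$ is a small absolute constant. Up to absolute factors, the largest possible displacement of the next iterate, over all manifolds and fields, is $\ell\delta$ in dimension one, $\ell\delta(1+\ell^2\log(1/\delta))$ in dimension two, and $\ell^2$ in every higher dimension, however small $\delta>0$ is. From dimension four on, for each fixed $k$, twice Kantorovich's error bound is the best possible bound on the separation of the $k$th iterates of arbitrarily close points, asymptotically as $\ell\to0$.

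## 1. INTRODUCTION

Let $X$ be a vector field on a complete Riemannian manifold $M$, with covariant derivative $\mathscr DX$. A singularity of $X$, that is, a point where $X$ vanishes, can be sought by the following iteration.

**Algorithm 1.1** (Newton's Method). Given $p_0\in M$, set $p_{k+1}=N(p_k)$, where

$$N(p)=\exp_p\bigl(-\mathscr DX(p)^{-1}X(p)\bigr).$$

Ferreira and Svaiter [6] proved convergence when $\mathscr DX$ is $L$-Lipschitz along geodesics and

$$\|\mathscr DX(p_0)^{-1}\|\le a,\qquad \|\mathscr DX(p_0)^{-1}X(p_0)\|\le b,\qquad \ell=abL\le 1/2. \tag{1.1}$$

Curvature appears neither in their hypotheses nor in their error bounds. More general majorant conditions were treated in [1, 10], and Bittencourt and Ferreira [2] obtained convergence from all starting points in an explicit ball around $p_0$.

In a Banach space, (1.1) also compares one Newton sequence with another. Near $p_0$ the map $N$ is a contraction with constant close to $\ell$, so an error in the starting point is damped. Groisser [7, Theorem 2.8] estimated the derivative of $N$ on manifolds. His estimate uses a bound $\kappa$ on the absolute value of the sectional curvature and grows exponentially with $b\sqrt\kappa$. A geometric constant, measuring the spreading of geodesics, also enters the local theory of Dedieu, Priouret, and Malajovich [4].

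We ask whether the theorem of [6] can be completed by a stability estimate that is also free of curvature. The answer depends on the dimension.

On surfaces there is such an estimate, provided the Lipschitz condition holds on the ball of radius $1/(aL)$. It is log-Lipschitz, and the logarithm cannot be removed. In dimension at least three there is no uniform modulus of continuity for any $\ell>0$, even for gradients of strongly convex functions. In dimension at least four, the bound obtained by comparing both sequences with their common limit has the optimal constant, for each fixed iterate, as $\ell\to0$. We also show that the exponential dependence on curvature in [7] is necessary from dimension three on, while on surfaces the true dependence is logarithmic.

Two known ideas are used. The first is that geodesics of metrics of low regularity may branch, which goes back to Hartman and Wintner [8, 9]; see also [11]. Our examples in dimensions three and four are smoothings of such metrics. The second is that a bound on $\nabla^2X$ restricts $R(\cdot,\cdot)X$ through the Ricci identity; compare [3] for gradients. On a surface this restriction prevents branching. In higher dimensions we place large curvature in planes orthogonal to $X$, where it deflects the Newton geodesic without violating the restriction.

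Section 2 fixes notation and collects auxiliary estimates. Section 3 states and proves the two main theorems, and Section 4 lists what remains open.

## 2. BASIC DEFINITIONS AND AUXILIARY RESULTS

Manifolds are smooth, connected, complete, and finite dimensional; see [5] for the standard facts. We write $d$ for distance, $B(p,r)$ for the open ball, and $\mathscr DX(p)u=\nabla_uX$, where $\nabla$ is the Levi-Civita connection. Linear maps carry the operator norm. Tangent spaces along a given geodesic are identified by parallel transport.

The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants implied by $O(\cdot)$ are also absolute, unless a subscript indicates otherwise. The notation $f\asymp g$ means $cg\le f\le Cg$.

**Definition 2.1** [6]. For a $C^1$ field $X$ on an open set $\Omega$, we write $\mathscr DX\in\mathrm{Lip}_L(\Omega)$ if along every geodesic segment in $\Omega$ the values of $\mathscr DX$ at the two ends differ by at most $L$ times its length.

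Multiplying the metric tensor by $(aL)^2$ and the field by $a$ does not change $N$. It multiplies distances by $aL$ and turns $(a,b,L)$ into $(1,\ell,1)$. We call this operation *normalization*.

**Definition 2.2.** Let $0<\ell\le1/2$. A triple $(M,X,p_0)$ is *$\ell$-admissible* if $\mathscr DX\in\mathrm{Lip}_1(B(p_0,1))$ and (1.1) holds with $a=L=1$ and $b=\ell$.

In the rest of this section the triple is $\ell$-admissible. Put

$$A=\mathscr DX,\qquad Y=A^{-1}X,\qquad \nu=\|Y\|,\qquad U=B(p_0,3/4).$$

If $r=d(p_0,p)<1$, then Banach's lemma and Taylor's formula along a minimizing geodesic give

$$\|A(p)^{-1}\|\le\frac1{1-r},\qquad \nu(p)\le\frac{\ell+r+r^2/2}{1-r}. \tag{2.1}$$

Thus $\|A^{-1}\|\le4$ and $\nu\le7$ on $U$. Differentiating $AY=X$ along a geodesic in $U$ with velocity $u$, we get, almost everywhere,

$$\|\nabla_uY-u\|\le4\nu\|u\|. \tag{2.2}$$

In particular, $\nu$ is $C$-Lipschitz along curves in $U$. The next lemma will provide lower bounds for $\nu$.

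**Lemma 2.3.** *Let $\gamma:[T_0,T_1]\to U$ be a geodesic of speed $v>0$, and let $\alpha=\|A(\gamma(T_0))^{-1}\|$. If $\alpha v(T_1-T_0)\le2/3$, there is a real $C^1$ function $y$ with*

$$y(T_0)=\frac{\langle Y,\gamma'(T_0)\rangle}{v},\qquad |y'(t)-v|\le\alpha v^2(t-T_0),\qquad |y(t)|\le2\nu(\gamma(t)).$$

*In particular, $y'\ge v/3$.*

*Proof.* Take $y(t)=\langle A(\gamma(T_0))^{-1}X(\gamma(t)),\gamma'\rangle/v$. The operator $Q(t)=A(\gamma(T_0))^{-1}A(\gamma(t))$ satisfies $\|Q(t)-I\|\le\alpha v(t-T_0)$. Now use $y=\langle QY,\gamma'\rangle/v$ and $y'=\langle Q\gamma',\gamma'\rangle/v$. ∎

**Lemma 2.4.** *Suppose that $\dim M=2$, and let $K$ be the Gaussian curvature.*

*(i) On $U$ we have $|K|\,\|X\|\le2$, and hence $|K|\,\nu\le8$.*

*(ii) If $z\in B(p_0,2/3)$ and $X(z)=0$, then parallel transport around a closed Lipschitz curve in $B(z,1/50)$ differs from the identity by at most $40$ times its length.*

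*Proof.* The tensor $A$ is locally Lipschitz, and $\|\nabla A\|\le1$ almost everywhere. For an orthonormal pair $u,w$, the Ricci identity gives, almost everywhere,

$$|K|\,\|X\|=\|R(u,w)X\|=\|(\nabla_uA)w-(\nabla_wA)u\|\le2.$$

Continuity gives (i).

Along a unit speed geodesic from $z$, at time $0<r\le1/12$, we have $\|X\|\ge r/4-r^2/2\ge r/8$. So the geodesic does not return to $z$ in this time, and $|K|\le16/r$ on it.

Let $\varphi$ solve $\varphi_{rr}=-K\varphi$ with $\varphi(0)=0$ and $\varphi_r(0)=1$. Gronwall's inequality gives $|\varphi_r-1|\le e^{16r}-1$. For $r\le1/50$ it follows that $|\varphi_r-1|\le20r$ and $\varphi\ge r/2$. Conjugate points and short loops being excluded, the injectivity radius at $z$ is at least $1/50$ [5, Chap. 13, Proposition 2.12].

In polar coordinates at $z$ the metric is $dr^2+\varphi^2d\theta^2$. An orthonormal frame obtained by radial parallel transport has connection form $\pm(\varphi_r-1)\,d\theta$, whose norm is at most $40$. Integrating this form proves (ii). ∎

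The logarithm arises in the following estimate, which we shall apply to Jacobi fields.

**Lemma 2.5.** *Let $0<\ell,\delta\le1/2$, $\tau\in[0,1]$, and $\Lambda=1+\ell^2\log(1/\delta)$. Let $J$ be a $C^2$ vector function on $[T_0,T_1]\subseteq[0,1]$ such that*

$$\|J''(t)\|\le\frac{B\ell\,\|J(t)\|}{|t-\tau|+\delta}. \tag{2.3}$$

*Assume one of the following:*

*(a) $T_0=\tau$, $\|J(\tau)\|\le B\ell$, and $\|J'(\tau)\|\le B\Lambda$;*

*(b) $T_0=0$, $1-\tau\le\ell$, $\|J(0)\|\le1$, and $\|J(0)+J'(0)\|\le B\ell$.*

*Then, with $C_B$ depending only on $B$,*

$$\|J'(t)\|\le C_B\Lambda,\qquad \|J(t)\|\le C_B(\ell+\Lambda|t-\tau|).$$

*Proof.* In case (a), let $m(t)=\max_{[\tau,t]}\|J'\|$. Since $\|J(s)\|\le B\ell+(s-\tau)m(s)$,

$$m(t)\le B\Lambda+B^2\ell^2\log(1+1/\delta)+B\ell\int_\tau^tm(s)\,ds.$$

Gronwall's inequality bounds $J'$, and integration bounds $J$.

In case (b), first let $t\le\min\{\tau,T_1\}$. For $s\le t$ we have $t-s\le\tau-s+\delta$, so Taylor's formula gives

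$$\|J(t)-(1-t)J(0)\|\le B\ell+B\ell\int_0^t\|J(s)\|\,ds.$$

Hence $J$ is bounded by a constant depending on $B$, and then $\|J(t)\|\le\tau-t+C_B\ell$. Substituting this in (2.3) and integrating gives $\|J'(t)\|\le C_B\Lambda$. If $\tau<T_1$, case (a) applies on $[\tau,T_1]$ with a larger $B$. ∎

## 3. STABILITY UNDER KANTOROVICH'S HYPOTHESES

We use the convergence theorem in the following form.

**Theorem 3.1** (Ferreira and Svaiter [6, Theorem 3.2 and Corollary 3.6]). *Let $X$ be continuous on $\bar\Omega$ and $C^1$ on $\Omega$, with $\mathscr DX\in\mathrm{Lip}_L(\Omega)$. Assume (1.1) at $p_0\in\Omega$, and assume $B(p_0,t_*)\subseteq\Omega$, where $t_*=(1-\sqrt{1-2\ell})/(aL)$. Then $\{p_k\}$ is defined and converges to a singularity $p_*$, and $d(p_k,p_*)\le E_k$, where*

$$E_0=t_*,\qquad E_{k+1}=\frac{aL\,E_k^2}{2\,(1-aL(t_*-E_k))}.$$

*If $t_*<r\le(1+\sqrt{1-2\ell})/(aL)$ and $B(p_0,r)\subseteq\Omega$, then $B(p_0,r)$ contains no other singularity.*

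Here $E_k$ is the number $t_*-t_k$ of [6]. Note that $t_*\le2b$ and $E_1\le2aLb^2$. For normalized data we write $E_k(\ell)$. The recursion gives

$$E_k(\ell)=2(\ell/2)^{2^k}\bigl(1+O_k(\ell)\bigr). \tag{3.1}$$

Define

$$\omega_{n,k}(\ell,\delta)=\sup d\bigl(N^k(p_0),N^k(q_0)\bigr),\qquad \omega_n=\omega_{n,1}.$$

The supremum is over all $\ell$-admissible triples with $\dim M=n$, and over all $q_0$ with $d(p_0,q_0)\le\delta$ for which $q_k=N^k(q_0)$ is defined. Thus $\omega_{n,k}$ is the best stability estimate that depends only on Kantorovich's data and the dimension.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that, for $0<\ell\le1/2$ and $0<\delta\le c_0\ell$,*

$$\omega_n(\ell,\delta)\asymp\begin{cases}\ell\delta,&n=1,\\[2pt] \ell\delta\,\bigl(1+\ell^2\log(1/\delta)\bigr),&n=2,\\[2pt] \ell^2,&n\ge3.\end{cases} \tag{3.2}$$

*Moreover, for $n\ge4$, $k\ge1$, and $0<\ell<1/2$,*

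$$\bigl(2-C_k\sqrt\ell\,\bigr)E_k(\ell)\le\lim_{\delta\to0^+}\omega_{n,k}(\ell,\delta)\le2E_k(\ell), \tag{3.3}$$

*where $C_k$ depends only on $k$.*

*All lower bounds are realized by smooth metrics and fields on $\mathbb R^n$ satisfying the Lipschitz condition globally. For $n\ge3$, the field realizing (3.2) can be the gradient of a function whose Hessian has all its eigenvalues in $[1/2,3]$.*

To measure the effect of a curvature bound, let $S_n(\ell,\kappa)$ be the supremum of $\|dN(p_0)\|$ over the $\ell$-admissible triples of dimension $n$ with $X$ smooth and sectional curvatures in $[-\kappa,\kappa]$.

**Theorem 3.3.** *Let $0<\ell\le1/2$. Then*

$$S_2(\ell,\kappa)\asymp\ell\,(1+\ell^2\log\kappa)\qquad\text{for }\kappa\ge2,$$

$$\log S_n(\ell,\kappa)\asymp\ell\sqrt\kappa\qquad\text{for }n\ge3\text{ and }\kappa\ge C/\ell^2.$$

We first dispose of the elementary bounds. The four subsections then prove the upper bounds for surfaces and construct examples in dimensions two, three, and four.

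**Proposition 3.4.** *If $\delta\le\ell\le1/2$, then $\omega_n(\ell,\delta)\le C\ell^2$ for all $n$. The upper bound in (3.3) holds. Also, $S_n(\ell,\kappa)\le4e^{\ell\sqrt\kappa}$.*

*Proof.* By (2.1), at $q_0$ we may use the data

$$a'=\frac1{1-\delta},\qquad b'=\frac{\ell+\delta+\delta^2/2}{1-\delta}\le5\ell.$$

If $\ell\ge1/100$, then $d(p_1,q_1)\le\ell+\delta+b'\le C\ell^2$. Otherwise Theorem 3.1 applies at both points, and its uniqueness statement shows that the two limits coincide. Hence $d(p_1,q_1)\le2\ell^2+2a'b'^2\le C\ell^2$.

For fixed $\ell<1/2$ and small $\delta$, the same argument gives $d(p_k,q_k)\le E_k+E_k'$, where $E'_k$ is computed from $a',b'$. As $\delta\to0$, we have $E_k'\to E_k$.

Finally, for a unit vector $u$ we have $dN(p_0)u=J(1)$, where $J$ is the Jacobi field along $\exp_{p_0}(-tY)$ with $J(0)=u$ and $J'(0)=-\nabla_uY$. Here $\|J'(0)\|\le3$ and $\|J''\|\le\kappa\ell^2\|J\|$, which gives the last assertion. ∎

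Taking the product with $(\mathbb R,x\partial_x,0)$ preserves admissibility and curvature bounds. Every lower bound therefore passes to higher dimensions.

On $\mathbb R$, take $X(x)=x+x^2/2-\ell$ and $p_0=0$. Then $N(x)=(\ell+x^2/2)/(1+x)$, and so

$$\omega_n(\ell,\delta)\ge N(-\delta)-N(0)\ge\ell\delta,\qquad S_n(\ell,\kappa)\ge\ell. \tag{3.4}$$

In dimension one $N'=1-Y'$, so (2.1) and (2.2) give $\omega_1\le C\ell\delta$. This settles the case $n=1$.

### 3.1. *Stability on Surfaces*

**Proposition 3.5.** *The upper bounds for $n=2$ in Theorems 3.2 and 3.3 hold.*

*Proof.* Put $\Lambda=1+\ell^2\log(1/\delta)$. The constant $c_0$ will be fixed last. Observe that

$$\Lambda^2\delta/\ell\le2\delta/\ell+2\delta\log^2(1/\delta), \tag{3.5}$$

which is as small as we wish when $\delta\le c_0\ell$ and $c_0$ is small.

If $\nu(p_0)\le\delta/c_0$, then Proposition 3.4, with $\delta/c_0$ in place of $\ell$, gives $d(p_1,q_1)\le C\delta^2/c_0^2\le(C/c_0)\ell\delta$. Otherwise we replace $\ell$ by $\nu(p_0)$, which only strengthens the assertion. So assume $\nu(p_0)=\ell$.

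Lemma 2.4(i) gives no curvature bound at a singularity. We therefore use Jacobi fields away from the singularity and Lemma 2.4(ii) near it.

*Step 1: the approach.* Let $p(\lambda)$, $0\le\lambda\le\delta$, be a minimizing geodesic from $p_0$ to $q_0$, of speed at most one. Define

$$\gamma_\lambda(t)=\exp_{p(\lambda)}\bigl(-tY(p(\lambda))\bigr),\qquad0\le t\le1.$$

For small $c_0$, the speed $v$ of $\gamma_\lambda$ lies in $[0.99\ell,1.01\ell]$, its image lies in $B(p_0,0.52)$, and $\|A(p(\lambda))^{-1}\|\le1.01$. The function $y$ of Lemma 2.3 then satisfies

$$y(0)=-v,\qquad y'\ge\ell/3,\qquad |y(t)-(t-1)v|\le0.52\,\ell v.$$

Let $\tau_\lambda$ be its zero in $[0,1]$, or $1$ if there is none. We obtain

$$\nu(\gamma_\lambda(t))\ge\frac\ell6\,|t-\tau_\lambda|,\qquad0\le1-\tau_\lambda\le0.52\,\ell. \tag{3.6}$$

Let $T_-$ be the first time at which $\min_\lambda\nu(\gamma_\lambda(t))=\ell\delta$, or $1$ if there is none. On $[0,T_-]$,

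$$\nu(\gamma_\lambda(t))\ge c\ell\,(|t-\tau_\lambda|+\delta).$$

The family is Lipschitz in $\lambda$, and for almost every $\lambda$ the field $J_\lambda=\partial_\lambda\gamma_\lambda$ is a Jacobi field. It satisfies (2.3) by Lemma 2.4(i), and condition (b) of Lemma 2.5 by (2.2). Hence

$$\|J_\lambda'(T_-)\|\le C\Lambda,\qquad\|J_\lambda(T_-)\|\le C\bigl(\ell+\Lambda|T_--\tau_\lambda|\bigr). \tag{3.7}$$

If $T_-=1$, integration in $\lambda$ gives $d(p_1,q_1)\le C\ell\Lambda\delta$, as required.

Suppose $T_-<1$, and let $\sigma_-$ be the curve $\lambda\mapsto\gamma_\lambda(T_-)$. At one of its points $\nu=\ell\delta$, so (3.6) gives

$$1-T_-\le0.52\,\ell+6\delta\le0.6\,\ell.$$

By (3.7), the length of $\sigma_-$ is at most $C\ell\Lambda\delta$. Therefore $\nu\le C\ell\Lambda\delta$ on all of $\sigma_-$, and (3.6) gives $|T_--\tau_\lambda|\le C\Lambda\delta$ for every $\lambda$. Using (3.7) again, together with (3.5), we get

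$$\operatorname{length}(\sigma_-)\le C_1\ell\delta,\qquad\|P_{\sigma_-}\gamma_0'(T_-)-\gamma_\delta'(T_-)\|\le C\Lambda\delta. \tag{3.8}$$

Here $P$ denotes parallel transport and $C_1$ is absolute.

*Step 2: passing the singularity.* Apply Theorem 3.1 at the point of $\sigma_-$ where $\nu=\ell\delta$. It gives a singularity $z$ within distance $2\ell\delta$ of that point.

Let $W\ge1$ be an absolute constant to be chosen in Step 3. Until then, the constants $C$ do not depend on $W$. Put $T_+=\min\{1,T_-+W\delta\}$. For $t\in[T_-,T_+]$, let $\sigma_t$ be a minimizing geodesic from $\gamma_0(t)$ to $\gamma_\delta(t)$.

The loop formed by $\sigma_-$, $\sigma_t$, and the arcs of $\gamma_0,\gamma_\delta$ between them has length at most $CW\ell\delta$ and lies in $B(z,CW\ell\delta)$. Lemma 2.4(ii) and (3.8) yield

$$\|P_{\sigma_t}\gamma_0'(t)-\gamma_\delta'(t)\|\le C\Lambda\delta+CW\ell^2\delta\le CW\Lambda\delta. \tag{3.9}$$

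By the first variation formula, the left side bounds the upper right derivative of $d(\gamma_0(t),\gamma_\delta(t))$. So, if $c_0$ is small in terms of $W$,

$$d(\gamma_0(T_+),\gamma_\delta(T_+))\le C_1\ell\delta+CW^2\Lambda\delta^2\le2C_1\ell\delta. \tag{3.10}$$

This is the required estimate if $T_+=1$.

*Step 3: the departure.* Assume $T_+<1$. Parametrize $\sigma_{T_+}$ with constant speed by $\lambda\in[0,\delta]$. Let $V(\lambda)$ interpolate linearly, in a parallel frame, between $\gamma_0'(T_+)$ and $\gamma_\delta'(T_+)$. By (3.9),

$$\|V'\|\le CW\Lambda,\qquad\ell/2\le\|V\|\le1.01\ell.$$

We check that $V$ points away from the singularity. At time $T_-$ we have $|\langle Y,\gamma_0'\rangle|\le C\ell^2\delta$, by (3.8). On $[T_-,T_+]$, (2.2) shows that $\langle Y,\gamma_0'\rangle$ increases at rate at least $\ell^2(1-4\nu)\ge\ell^2/2$. Along $\sigma_{T_+}$ we have $\nu\le CW\ell\delta$. Thus, by (2.2), (3.9), and (3.10), the function $\langle Y,V\rangle$ varies by at most

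$$C\ell^2\delta+CW^2\ell\Lambda\delta^2\le C\ell^2\delta.$$

Consequently $\langle Y,V\rangle\ge(W/2-C)\ell^2\delta$ for every $\lambda$. Fix $W$ so that the right side is at least $2\ell^2\delta$.

Consider the geodesics $\tilde\gamma_\lambda(t)=\exp((t-T_+)V(\lambda))$ for $T_+\le t\le1$. They start in $B(p_0,0.53)$, where $\|A^{-1}\|\le2.2$, and have length at most $0.16$. So they stay in $U$, and Lemma 2.3 gives

$$\nu(\tilde\gamma_\lambda(t))\ge c\ell\,(t-T_++\delta).$$

Their variation fields satisfy Lemma 2.5(a) with $\tau=T_+$, and therefore have norm at most $C\ell\Lambda$ at $t=1$. Since $\tilde\gamma_0(1)=p_1$ and $\tilde\gamma_\delta(1)=q_1$, we conclude that $d(p_1,q_1)\le C\ell\Lambda\delta$.

*Step 4: bounded curvature.* If $\nu(p_0)=0$, then $dN(p_0)=0$. So we may again assume $\nu(p_0)=\ell$. If $|K|\le\kappa$, then (3.6) and Lemma 2.4(i) give, along all of $\gamma_0$,

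$$|K|\le\min\Bigl\{\kappa,\frac{48}{\ell|t-\tau_0|}\Bigr\}\le\frac{C}{\ell\,(|t-\tau_0|+1/\kappa)}.$$

Lemma 2.5(b), with $1/\kappa$ in place of $\delta$, yields $\|dN(p_0)\|\le C\ell(1+\ell^2\log\kappa)$. ∎

### 3.2. *Necessity of the Logarithm*

In the next example the Newton geodesic overshoots the singularity, near which the curvature behaves like a negative multiple of $1/r$.

**Proposition 3.6.** *The lower bounds for $n=2$ in Theorems 3.2 and 3.3 hold.*

*Proof.* For $0<\varepsilon\le1/10$ and $\eta>0$, give $\mathbb R^2$ the metric $dr^2+\varphi(r)^2d\theta^2$, where

$$\varphi(0)=0,\qquad\varphi'(r)=1+\varepsilon\bigl(\sqrt{r^2+\eta^2}-\eta\bigr).$$

This metric is smooth and dominates the Euclidean one. We have $0\le\varphi''\le\varepsilon$ and $|K|=\varphi''/\varphi\le\varepsilon/\eta$.

Put $\rho=\varphi'/\varphi$, and identify the orthonormal polar frame $e_r,e_\theta$ with $1,i\in\mathbb C$. Fix a smooth complex function $\zeta$, supported in $[1/2,2]$, with $\zeta'(r)=-2+i(r-1)$ on $[1,3/2]$. Let $X$ be the field

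$$\xi(r)=\varphi(r)e^{\varepsilon\zeta(r)}.$$

It is smooth at the origin, where $A=I$. Elsewhere $Ae_r=\xi'$ and $Ae_\theta=i\rho\xi$. The four components of $\nabla A$ are

$$\xi'',\qquad i(\rho\xi)',\qquad i\rho(\xi'-\rho\xi),\qquad\rho(\xi'-\rho\xi).$$

Since $\rho\xi=\varphi'e^{\varepsilon\zeta}$ and $\xi'-\rho\xi=\varepsilon\zeta'\xi$, all four are $O(\varepsilon)$, uniformly in $\eta$. So we may take $L=C_2\varepsilon$ with an absolute $C_2\ge2$. Set $\varepsilon=\ell/(4C_2)$.

At radius $1+s$, with $0\le s\le1/2$, solving $AY=X$ gives

$$-Y=\frac{-1+i\varepsilon s/\rho}{\rho-2\varepsilon}.$$

In polar coordinates, take $p_0=(1,0)$ and $q_0=(1+s,0)$ with $s>0$. Since $1\le\rho(1)\le1+\varepsilon$, the Newton step at $p_0$ is radial, with length in $[1+\varepsilon,2]$. Hence $p_1=(r_1,\pi)$ with $r_1\ge\varepsilon$. Also $\|A(p_0)-I\|\le L\le1/8$. Thus (1.1) holds with $a=b=2$, and normalization multiplies distances by $\ell/2$.

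The Newton geodesic from $q_0$, parametrized by arc length, has Clairaut constant $h=\varphi^2\theta'\in[\varepsilon s/2,3\varepsilon s]$. With $u=\varphi(r)$, the angle swept by the entire geodesic is

$$\Theta=2\int_h^\infty\frac1{\varphi'}\,\frac{h\,du}{u\sqrt{u^2-h^2}}.$$

Without the factor $1/\varphi'$, this expression equals $\pi$.

Let $u_0=\max\{h,4\eta\}$, and suppose $u_0<1$. For $u_0\le u\le1$ we have $r\ge u/2\ge2\eta$, so $\varphi'\ge1+\varepsilon u/4$ and $1-1/\varphi'\ge\varepsilon u/8$. Therefore

$$\pi-\Theta\ge\frac{\varepsilon h}4\log\frac1{u_0}.$$

The polar angle of $q_1$ lies in $[0,\Theta]$. Comparison with the Euclidean distance gives

$$\frac{d(p_1,q_1)}{d(p_0,q_0)}\ge\frac{\varepsilon}{s}\sin\Bigl(\frac{\varepsilon h}4\log\frac1{u_0}\Bigr)\ge c\ell^3\log\frac1{u_0}. \tag{3.11}$$

This ratio is unchanged by normalization.

Taking $s=2\delta/\ell$ and $\eta=\delta$ gives $\omega_2\ge c\ell^3\delta\log(1/\delta)$. Together with (3.4), this is the lower bound in (3.2).

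For Theorem 3.3, take $\eta=1/(\kappa\ell)$. The normalized curvature is then at most $4\varepsilon/(\eta\ell^2)\le\kappa$ in absolute value. If $\kappa\ell>4$, letting $s\to0$ in (3.11) gives $S_2\ge c\ell^3\log(\kappa\ell/4)$. Since $\ell^3\log(4/\ell)\le C\ell$, this and (3.4) give the lower bound for all $\kappa\ge2$. ∎

### 3.3. *Instability in Dimension Three*

**Proposition 3.7.** *The lower bounds for $n\ge3$ in (3.2) and in Theorem 3.3 hold, with $X$ the gradient of a function whose Hessian has its eigenvalues in $[1/2,3]$.*

*Proof.* On $\mathbb R^3$ with Euclidean metric $g_0$, let

$$f=\tfrac12(x^2+2y^2+z^2),\qquad X=x\partial_x+2y\partial_y+z\partial_z,\qquad\vartheta=2y\,dx-x\,dy.$$

Fix a smooth function $\chi(x,y)$ with values in $[0,1]$, supported in the unit disc and equal to $1$ on the disc of radius $3/4$. For $0<\eta\le1$ and small $\varepsilon>0$, put

$$H=\chi\,\vartheta^2,\qquad\psi(z)=\tanh\sqrt{z^2+\eta^2},\qquad g=g_0+2\varepsilon\psi(z)H.$$

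The metric $g\ge g_0$ is smooth and complete. Because $\vartheta(X)=0$, the field $X$ is the gradient of $f$ for $g$ as well. With $\mathcal L$ denoting the Lie derivative,

$$\operatorname{Hess}_gf=\tfrac12\mathcal L_Xg=dx^2+2dy^2+dz^2+\varepsilon\bigl(z\psi'H+\psi\,\mathcal L_XH\bigr).$$

The functions $\psi,\psi',z\psi',z\psi''$ are bounded independently of $\eta$. So both $g$ and $\operatorname{Hess}_gf$ differ from constant tensors by $O(\varepsilon)$ in the $C^1$ norm.

It follows that the Christoffel symbols are $O(\varepsilon)$, and that we may take $L=C_3\varepsilon$ with $C_3$ absolute. For small $\varepsilon$ the eigenvalues of the Hessian lie in $[1/2,3]$. Set $\varepsilon=\ell/(2C_3)$, enlarging $C_3$ so that $\varepsilon$ is small enough for every $\ell\le1/2$.

Take $p_0=(1,1,0)$ and $q_0=(1,1,s)$, with $0<s\le1/4$. Near these points $g=g_0$, so $Y$ is the position vector. Condition (1.1) holds with $a=1$ and $b=2$, and normalization multiplies distances by $\ell/2$. The plane $z=0$ is fixed by a reflection of $g$, so it contains $p_1$.

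The Newton geodesic from $q_0$ is $\gamma(t)=(1-t)q_0+O(\varepsilon)$ in $C^1[0,1]$. Its last coordinate satisfies

$$z''=\varepsilon\psi'(z)H(\gamma',\gamma'),\qquad z(0)=s,\quad z'(0)=-s. \tag{3.12}$$

Thus $z$ is convex as long as it is nonnegative, and hence $z(t)\ge(1-t)s$ on $[0,1]$. For $1/2\le t\le3/4$ we have $\chi=1$ and $\vartheta(\gamma')=-(1-t)+O(\varepsilon)$. On this interval, therefore,

$$H(\gamma',\gamma')\ge1/25,\qquad s/4\le z\le1/2.$$

Choose $\eta=s/4$. Then $\psi'(z)\ge c$ on the same interval, and

$$d(p_1,q_1)\ge z(1)=\int_0^1(1-t)z''(t)\,dt\ge c\varepsilon.$$

This bound does not depend on $s$. Taking $s=2\delta/\ell$ and normalizing gives $\omega_3(\ell,\delta)\ge c\ell^2$.

For Theorem 3.3, keep $\eta$ fixed and differentiate (3.12) at $s=0$. The function $w=\partial_sz$ satisfies

$$w''=\varepsilon\psi''(0)H(\gamma',\gamma')\,w,\qquad w(0)=1,\quad w'(0)=-1,$$

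where $\psi''(0)\ge c/\eta$. As before, $w$ is convex, with $w\ge1-t$ and $w'\ge-1$. On $[1/2,3/4]$ we have $w''\ge\mu^2w$ with $\mu^2=c\varepsilon/\eta$. For large $\mu$, comparison gives

$$w(3/4)\ge\tfrac12\cosh(\mu/4)-\mu^{-1}\sinh(\mu/4)\ge e^{\mu/4}/8>w(0).$$

By convexity, $\|dN(p_0)\|\ge w(1)\ge e^{\mu/4}/8$.

Since $|\psi''|\le C/\eta$, the normalized sectional curvatures are at most $C_4\varepsilon/(\eta\ell^2)$ in absolute value, with $C_4$ absolute. When $\kappa\ell^2$ is large we may take $\eta=C_4\varepsilon/(\kappa\ell^2)\le1$. Then $\mu=c\ell\sqrt\kappa$, which proves the lower bound. ∎

### 3.4. *The Optimal Constant in Dimension Four*

To reach the constant $2$ in (3.3), almost the whole Lipschitz constant must be spent on bending the Newton geodesic. A Killing field allows this.

**Proposition 3.8.** *The lower bound in (3.3) holds.*

*Proof.* Fix $k$ and $\delta>0$. By enlarging $C_k$, we may suppose that $\ell$ is small in terms of $k$. Let $\beta>0$ be small, and choose

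$$0<s\le\min\{\beta^3,\delta/4\},\qquad0<\eta\le\min\{s\beta^{1/2},\beta^{2^k+1}\}.$$

Take smooth even functions $\chi,\psi$ with the following properties:

- $0\le\chi\le1$ and $|\chi'|\le2\beta^{-3/2}$, with $\chi(x)=0$ for $|x|\le\beta^{3/2}$ and $\chi(x)=1$ for $|x|\ge2\beta^{3/2}$;
- $\psi$ vanishes near $0$ and $\psi\le2\beta^2$, with $0\le\psi'\le1$ on $[0,\infty)$ and $\psi'=1$ on $[\eta,\beta^2]$.

Put

$$m(x,y)=1+\chi(x)\psi(y),\qquad G(y)=\int_0^y(1-\psi(u))\,du.$$

On $\mathbb R^2\times\mathbb R^2$, with polar coordinates $(x,\theta_1)$ and $(y,\theta_2)$, define

$$g=m^2dx^2+x^2d\theta_1^2+dy^2+G(y)^2d\theta_2^2,\qquad X=\partial_{\theta_1}+\partial_{\theta_2}.$$

The metric is smooth, because $\chi$ and $\psi$ vanish near zero. Its lengths agree with Euclidean lengths up to a factor $1+O(\beta^2)$.

*Step 1: the Lipschitz constant.* Where $x,y>0$, put $F_1=x$ and $F_2=G(y)$, and use the orthonormal frame

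$$e_1=\partial_x/m,\qquad e_2=\partial_y,\qquad f_j=\partial_{\theta_j}/F_j.$$

For a vector field $u$ on the base with coordinates $(x,y)$, the connection of this warped product satisfies

$$\nabla_uf_j=0,\qquad\nabla_{f_j}u=\frac{dF_j(u)}{F_j}f_j,\qquad\nabla_{f_j}f_j=-\frac{\operatorname{grad}F_j}{F_j},$$

and $\nabla_{f_1}f_2=\nabla_{f_2}f_1=0$. Hence

$$A=m^{-1}I_1+G'I_2,$$

where $I_je_j=f_j$, $I_jf_j=-e_j$, and $I_j$ vanishes on the other two frame vectors.

Along $f_j$ the frame rotates only in the plane of $e_j,f_j$, and $m,G'$ are constant. So $\nabla_{f_j}A=0$. For $u,w$ tangent to the base, the skew operator $\nabla_uA$ exchanges the base with its orthogonal complement, and

$$(\nabla_uA)w=\sum_j\operatorname{Hess}F_j(u,w)\,f_j.$$

It therefore suffices to bound this bilinear map. In the frame $e_1,e_2$,

$$\operatorname{Hess}F_1=\begin{pmatrix}-m_x/m^3&-m_y/m^2\\-m_y/m^2&0\end{pmatrix},\qquad\operatorname{Hess}F_2=\begin{pmatrix}G'm_y/m&0\\0&-\psi'\end{pmatrix}.$$

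Here $m_y=\chi\psi'$, $m_x=O(\beta^{1/2})$, and $m,G'=1+O(\beta^2)$. For unit vectors $u,w$, the components of $(\nabla_uA)w$ are thus

$$\psi'\Bigl[\chi\,(-u_1w_2-u_2w_1,\ u_1w_1-u_2w_2)+(1-\chi)\,(0,-u_2w_2)\Bigr]+O(\beta^{1/2}).$$

The first vector in the bracket is the complex product $i(u_1+iu_2)(w_1+iw_2)$, of norm one. The second has norm at most one. So $\|\nabla A\|\le1+C\beta^{1/2}$ on a dense set, and hence everywhere.

*Step 2: the starting points.* The fixed set $\Sigma$ of the isometry $(\theta_1,\theta_2)\mapsto(-\theta_1,-\theta_2)$ is a totally geodesic plane. We use $x,y$ as signed coordinates on it. Its metric is $m^2dx^2+dy^2$, and on it

$$Y=x\,\partial_x+(G/G')\,\partial_y.$$

So $N$ preserves $\Sigma$ and commutes with $(x,y)\mapsto(x,-y)$. Take $p_0=(\beta,s)$ and $q_0=(\beta,-s)$. If $p_j=(x_j,y_j)$, then $q_j=(x_j,-y_j)$.

At $p_0$ we may use

$$a=1+3\beta^2,\qquad b=\beta+C\beta^3,\qquad L=1+C\beta^{1/2}.$$

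Then $abL\le\beta(1+C_5\beta^{1/2})$ with $C_5$ absolute. Define $\beta$ by making the right side equal to $\ell$, so that $\beta=\ell(1+O(\sqrt\ell))$. Since $1\le aL\le2$, the normalized distance from $p_0$ to $q_0$ is at most $4s\le\delta$.

*Step 3: the first iteration.* The Newton geodesic from $p_0$ has speed at most $2\beta$, and the Christoffel symbols of $\Sigma$ are bounded. Hence $x(t)=\beta(1-t)+O(\beta^2)$ in $C^1[0,1]$. The other coordinate satisfies

$$y''=m\,\chi(x)\psi'(y)\,x'^2,\qquad y(0)=s,\qquad-\frac s{1-s}\le y'(0)\le0.$$

So $|y''|\le\beta^2(1+C\beta)$, and $|y|\le\beta^2$ on $[0,1]$.

Let $T=1-3\beta^{1/2}$. On $[0,T]$ we have $x\ge2\beta^{3/2}$. Also $y$ is convex while it is nonnegative, so on this interval

$$y(t)\ge s-\frac{ts}{1-s}\ge s\beta^{1/2}\ge\eta.$$

Therefore $\chi=\psi'=1$ and $y''=\beta^2(1+O(\beta))$ on $[0,T]$. Since $\int_T^1(1-t)\,dt=O(\beta)$, Taylor's formula gives

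$$x_1=O(\beta^2),\qquad y_1=\tfrac12\beta^2\bigl(1+O(\beta)\bigr).$$

*Step 4: the later iterations.* The point $p_1$ lies in the strip $|x|<\beta^{3/2}$, where $\Sigma$ is Euclidean. In this strip $N(x,y)=(0,\,y-G(y)/G'(y))$. For $|y|\le\beta^2$ we have $\psi(y)=|y|+O(\eta)$, and so

$$y-\frac{G(y)}{G'(y)}=-\frac{y|y|}{2(1-|y|)}+O(\eta).$$

By induction and the choice of $\eta$,

$$|y_j|=2(\beta/2)^{2^j}\bigl(1+O_k(\beta)\bigr),\qquad1\le j\le k.$$

Finally, $d(p_k,q_k)\ge2|y_k|(1-C\beta^2)$, and normalization does not decrease distances. Comparison with (3.1) gives

$$\omega_{4,k}(\ell,\delta)\ge\bigl(2-C_k\sqrt\ell\,\bigr)E_k(\ell)$$

for every $\delta>0$. ∎

Propositions 3.4–3.8, with the one dimensional case and the remark on products, prove Theorems 3.2 and 3.3.

## 4. FINAL REMARKS

In each example the Newton map is smooth near the starting point. What fails is uniformity in the metric. For $n\ge2$ and any $\ell>0$, Kantorovich's hypotheses do not make $N$ a contraction for the Riemannian distance near $p_0$. For $n\ge3$, no accuracy in $p_0$ prescribed in terms of $a,b,L$ alone determines $p_1$ to within $c\,aLb^2$, which is the order of the error bound for $p_1$ itself.

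The constant $2$ in (3.3) is shown to be optimal only for $n\ge4$ and in the limit $\ell\to0$. We have not determined the corresponding constant for $n=3$, nor the exact value of $\lim_{\delta\to0^+}\omega_{n,k}(\ell,\delta)$ for $n\ge3$ and fixed $\ell$.
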